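\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{exmp}{Example}

\begin{document}

\begin{center}
{\huge\bfseries\sffamily A short proof for constraint verification\\[2mm]
in sampled linear systems}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
A branch and bound algorithm of Schulze Darup computes, to any accuracy
$\epsilon>0$, the peak of a linear function of the state between two samples of
a linear system. We give a short, self-contained proof of its termination and
correctness. One inequality shows that all three overestimators in the
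algorithm are both valid and accurate. The rest consists of following a
maximizer through the algorithm and counting midpoints.

\section{Introduction and Problem Statement}

Let the linear system
\[
\dot x(t)=A\,x(t)+B\,u(t),\qquad x(0)=x_0\in\R^n,
\]
be driven by an input that is held at $u_0\in\R^m$ for a sampling period
$\Delta t>0$. A constraint $h^Tx\le 1$ may hold at both ends of the period and
fail in between. It holds throughout if and only if the number
\begin{equation}
\label{eq:max}
f^\ast:=\max_{t\in[0,\Delta t]}f(t),\qquad
f(t):=h^T\Big(\exp(At)\,x_0+\int_0^t\exp(A\tau)\,\mathrm{d}\tau\,B\,u_0\Big),
\end{equation}
is at most $1$. A polytopic state constraint leads to one such problem per facet.

Schulze Darup~\cite{SD} solves~\eqref{eq:max} by branch and bound, using
interval arithmetic (IA) and three types of overestimators. His main
result~\cite[Prop.~5]{SD} is that the algorithm stops and returns an upper bound
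within $\epsilon$ of $f^\ast$. The proof imports the validity of the three
overestimators from \cite{Piyavskii}, \cite{Breiman}, and \cite{Maranas}. It
then needs an error estimate for each type, of which the first is written out,
and compares the run with a perfect binary tree. Correctness of the output is
left to the reader. General convergence theorems for branch and bound (see,
e.g., \cite{BBB,HorstTuy} or \cite[App.~A]{Dym}) do not remove this work, since
valid bounds with vanishing error are their hypotheses.

We keep the classical principle behind these proofs, namely that short intervals
have small gaps and need no further splitting. The simplification comes from two
observations. First, each piece of the two piecewise overestimators is the upper
end of a Taylor interval containing $f(t)$. It therefore lies above $f(t)$, by
no more than the width of that interval. The third overestimator obeys the same
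bound by inspection. Three validity proofs and three error estimates thus become
one inequality, and no formula for a breakpoint is needed. Second, the five
cases in the bounding step of~\cite{SD} are instances of one rule, so the
algorithm can be analyzed without going through them. Beyond elementary
calculus, the proof uses no outside result.

Sect.~\ref{sec:notation} fixes the notation, and Sect.~\ref{sec:proof} contains
the algorithm and the proof. The examples in Sect.~\ref{sec:examples}, which the
proof does not use, show why three details of~\cite{SD} have to be read as we
read them. Sect.~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:notation}

With $v:=Ax_0+Bu_0$, differentiation of~\eqref{eq:max} gives
\begin{equation}
\label{eq:der}
f^{(r)}(t)=h^TA^{r-1}\exp(At)\,v,\qquad r\in\{1,2\}.
\end{equation}
An interval $[c]=[\lb c,\ub c]$ has width $w([c]):=\ub c-\lb c$. The sum
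(product) of two intervals is the set of all sums (products) of their elements.
Interval matrices are added and multiplied by the usual formulas. Two properties
follow directly from these definitions (cf.~\cite{Moore}). An interval
expression \emph{contains} its value at any real arguments taken from the
operands, and it is \emph{monotone}, i.e., it can only grow when the operands
grow. As in~\cite{SD}, arithmetic operations, evaluations of $f$ and $f'$, and
solutions of convex problems are taken to be exact.

Throughout, $k,l\in\Nat=\{0,1,\dots\}$ are fixed and satisfy
\begin{equation}
\label{eq:kl}
2^l(k+2)>\|A\|_\infty\,\Delta t .
\end{equation}
This is the hypothesis of \cite[Prop.~5]{SD}, where the right-hand side is
written $\|A\,[0,\Delta t]\|_\infty$. For $[t]=[a,b]\subseteq[0,\Delta t]$, put
$[C]:=2^{-l}A\,[t]$ and $\alpha:=2^{-l}\|A\|_\infty\,b<k+2$. The inclusion of
Goldsztejn and Neumaier~\cite{GN} for the matrix exponential is
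$[D]:=[D^\ast]^{2^l}$, where
\begin{align}
\label{eq:D}
[D^\ast]&:=I+\frac{[C]}{1}\Big(I+\frac{[C]}{2}\Big(\cdots
\Big(I+\frac{[C]}{k}\Big)\cdots\Big)\Big)+\rho(\alpha)\,[-E,E],\\
\nonumber
\rho(\alpha)&:=\frac{\alpha^{k+1}}{(k+1)!\,\big(1-\frac{\alpha}{k+2}\big)},
\end{align}
and where all entries of $E$ equal $1$ (see \cite[Eq.~(16)]{G}). The identity
matrix that appears in place of $E$ in \cite[Thm.~2]{SD} is a misprint (see
Exmp.~\ref{ex:E}). The power may be evaluated by any fixed scheme of interval
products or interval hulls of squares, since both operations have the two
properties above. Finally, we set
\[
[f^{(r)}]:=h^TA^{r-1}\,[D]\,v,\qquad r\in\{1,2\},
\]
and write $[f_0^{(r)}]$ for this interval in the case $[t]=[0,\Delta t]$.

\section{Termination and Correctness via Taylor Intervals}
\label{sec:proof}

The accuracy required in~\cite{SD} is one-sided.

\begin{defn}
A number $\ub f^\ast$ is an \emph{$\epsilon$-optimal solution}
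to~\eqref{eq:max} if $f^\ast\le\ub f^\ast\le f^\ast+\epsilon$.
\end{defn}

We first check that the derivatives are enclosed. The argument is that
of~\cite{G,GN} and is included for completeness.

\begin{lem}
\label{lem:incl}
If $t\in[t]\subseteq[0,\Delta t]$ and $r\in\{1,2\}$, then
$f^{(r)}(t)\in[f^{(r)}]\subseteq[f_0^{(r)}]$.
\end{lem}

\begin{proof}
The matrix $C:=2^{-l}At\in[C]$ satisfies $\|C\|_\infty\le\alpha$. By comparison
with a geometric series of ratio $\alpha/(k+2)$, each entry of
$\sum_{i>k}C^i/i!$ has modulus at most $\rho(\alpha)$. Hence
$\exp(C)\in[D^\ast]$ and $\exp(At)\in[D]$, and~\eqref{eq:der} gives the first
claim. The second holds because $\rho$ is increasing on $[0,k+2)$ and IA is
monotone.
\end{proof}

Overestimators are only needed when the signs of both derivatives are undecided,
i.e., when
\begin{equation}
\label{eq:undecided}
\lb f'<0<\ub f'\qquad\text{and}\qquad\lb f''<0<\ub f''.
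\end{equation}
We describe them by Taylor forms, a standard tool of IA~\cite{Moore,RR}. For
order one, expanding at both endpoints is known as the linear boundary value
form~\cite{Neumaier}.

\begin{defn}
\label{def:g}
Let $[t]=[a,b]\subseteq[0,\Delta t]$ with $a<b$ satisfy~\eqref{eq:undecided}.
For $r\in\{1,2\}$, the overestimator of \emph{type} $r$ on $[t]$ is
$g:=\min\{g_a,g_b\}$, where $g_s(t)$ is the upper end of the interval
\begin{equation}
\label{eq:taylor}
\sum_{i=0}^{r-1}f^{(i)}(s)\,\frac{(t-s)^i}{i!}+[f^{(r)}]\,\frac{(t-s)^r}{r!}.
\end{equation}
The overestimator of \emph{type} $3$ is
$g(t):=f(t)+\frac12\ub f''\,(t-a)(b-t)$. For this type, we set $r:=2$.
\end{defn}

\begin{lem}
\label{lem:gap}
For each of the three types and every $t\in[a,b]$,
\begin{equation}
\label{eq:gap}
0\le g(t)-f(t)\le\frac{w([f^{(r)}])}{r!}\Big(\frac{b-a}{2}\Big)^r .
\end{equation}
\end{lem}

\begin{proof}
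By Lem.~\ref{lem:incl} and Taylor's theorem with Lagrange remainder, $f(t)$ lies
in~\eqref{eq:taylor}. So $g_s(t)-f(t)$ is between $0$ and the width
$w([f^{(r)}])\,|t-s|^r/r!$ of that interval. Taking the minimum over
$s\in\{a,b\}$ settles types 1 and 2. For type 3, multiply
$0\le\ub f''\le w([f''])$ by $0\le\frac12(t-a)(b-t)\le\frac18(b-a)^2$.
\end{proof}

These are exactly the functions of \cite[Lem.~4]{SD}. Indeed, for type~1, we have
$g_a(t)=f(a)+\ub f'(t-a)$ and $g_b(t)=f(b)-\lb f'(b-t)$, and for type~2,
$g_s(t)=f(s)+f'(s)(t-s)+\frac12\ub f''(t-s)^2$. In both cases $g_a-g_b$ is
affine. It is non-positive at $a$ and non-negative at $b$, because $g_s\ge f$
with equality at $s$. So either the two pieces coincide, or $g$ switches from
$g_a$ to $g_b$ at their crossing point, which is the breakpoint $t_c$
of~\cite{SD}.

We can now state the algorithm. It maintains a list $\List$ of time intervals.

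\begin{alg}[{\cite[Alg.~1]{SD}}]
\label{alg:bb}
Branch and bound for~\eqref{eq:max}.
\begin{enumerate}
\item Set $\lb f^\ast\leftarrow f(0)$ and $\List\leftarrow\{[0,\Delta t]\}$.
\item For each new $[t]\in\List$, do the following.
\begin{enumerate}
\item If~\eqref{eq:undecided} holds, let $g$ be any of the three overestimators.
Otherwise, let $g:=f$.
\item Find the maximizer $t^\dagger$ of $g$ on $[t]$. If there are several, take
one with the largest value of $f$. Store $[f(t^\dagger),g(t^\dagger)]$ with
$[t]$, and call $g(t^\dagger)-f(t^\dagger)$ the \emph{gap} of $[t]$.
\item Set $\lb f^\ast\leftarrow\max\{\lb f^\ast,f(t^\dagger)\}$.
\end{enumerate}
\item Let $\ub f^\ast$ be the largest value $g(t^\dagger)$ stored in $\List$.
\item If $\ub f^\ast-\lb f^\ast\le\epsilon$, return $\ub f^\ast$ and stop.
\item Delete each interval that has both $g(t^\dagger)\le\lb f^\ast$ and a gap
larger than $\epsilon$.
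\item Replace an interval of largest gap by its two halves and go to step 2.
\end{enumerate}
\end{alg}

The choice $g=f$ merges four cases that are listed separately in~\cite{SD}.
If~\eqref{eq:undecided} fails, then $f$ is non-decreasing, non-increasing,
convex, or concave on $[t]$ by Lem.~\ref{lem:incl}. Its maximum is found at an
endpoint or by convex optimization, and both formulations store this value as
lower and upper bound.

Ties in step 2(b) are not discussed in~\cite{SD}, which speaks of \emph{the}
optimizer. Our rule for them costs nothing. The pieces of types 1 and 2 are
strictly monotone or strictly convex, so only $a$, $b$, and $t_c$ have to be
compared. Type 3 is analytic, and it is concave as $g''=f''-\ub f''\le0$. Thus it
has a single maximizer unless it is constant, in which case $t^\dagger=a$ obeys
the rule. Arbitrary tie-breaking is treated after the proof.

The next statement is \cite[Prop.~5]{SD}, together with a bound on the number of
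bisections. Following an optimizer through the list is a standard device (see,
e.g., \cite[App.~A]{Dym}). It takes one more line here because the first test in
step~5 is not strict.

\begin{prop}
\label{prop:main}
Let $\epsilon>0$ and let~\eqref{eq:kl} hold. Then Alg.~\ref{alg:bb} stops and
returns an $\epsilon$-optimal solution to~\eqref{eq:max}. It makes at most
$2^j-1$ bisections, where $j\in\Nat$ is any number so large that
$\Delta\tau:=2^{-j}\Delta t$ satisfies
\begin{equation}
\label{eq:j}
\tfrac12\,w([f_0'])\,\Delta\tau\le\epsilon
\qquad\text{and}\qquad
\tfrac18\,w([f_0''])\,\Delta\tau^2\le\epsilon .
\end{equation}
\end{prop}

\begin{proof}
After step 2, every listed interval has $f\le g$ by Lem.~\ref{lem:gap}, and
$f(t^\dagger)\le\lb f^\ast\le f^\ast$ by construction.

\emph{Correctness.} Fix $t^\ast$ with $f(t^\ast)=f^\ast$. If an interval
containing $t^\ast$ meets the first condition in step 5, then
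\begin{equation}
\label{eq:chain}
g(t^\dagger)\le\lb f^\ast\le f(t^\ast)\le g(t^\ast)\le g(t^\dagger).
\end{equation}
So $t^\ast$ maximizes $g$, and step 2(b) gives
$f(t^\dagger)\ge f(t^\ast)=g(t^\dagger)$. The gap is zero, and the interval is
not deleted. Hence some listed interval always contains $t^\ast$, and on stopping
we have $f^\ast\le\ub f^\ast\le\lb f^\ast+\epsilon\le f^\ast+\epsilon$.

\emph{Termination.} If the algorithm does not stop in step 4, an interval
attaining $\ub f^\ast$ has
$g(t^\dagger)>\lb f^\ast+\epsilon\ge f(t^\dagger)+\epsilon$. It survives step 5,
so the interval chosen in step 6 has a gap larger than $\epsilon$. By
Lems.~\ref{lem:incl} and~\ref{lem:gap} and by~\eqref{eq:j}, the chosen interval
is longer than $\Delta\tau$. As it arose by repeated halving, its midpoint is one
of $\Delta\tau,2\Delta\tau,\dots,(2^j-1)\Delta\tau$. No midpoint occurs twice,
since a point of bisection is never again interior to a listed interval.
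\end{proof}

Every $j$ allowed by \cite[Eq.~(18)]{SD} satisfies~\eqref{eq:j}, because that
condition has the factors $1$ and $\frac12$ in place of $\frac12$ and $\frac18$.
The bisection count obtained there is therefore included.

The proof also covers the two choices that~\cite{SD} leaves open. First, let ties
be broken arbitrarily. The termination argument is unchanged. Either $t^\ast$
stays in a listed interval, so that $\ub f^\ast\ge f^\ast$, or an interval
containing it is deleted, and then $\lb f^\ast=f^\ast$ by~\eqref{eq:chain}. Thus
$\max\{\lb f^\ast,\ub f^\ast\}$ is $\epsilon$-optimal at the end of \emph{every}
run. In particular, so is the output whenever $\lb f^\ast\le\ub f^\ast$. In any
other run the output is below $f^\ast$, and Exmp.~\ref{ex:tie} shows that this
can happen without a rule for ties. Second, \cite{SD} permits other
overestimators, although its proof treats only the three types. Our proof applies
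to any continuous $g$ with $0\le g-f\le\omega(b-a)$, where $\omega$ is a fixed
function with $\omega(\delta)\to0$ as $\delta\to0$. One only chooses $j$ such
that $\omega\le\epsilon$ on $(0,\Delta\tau]$. By Exmp.~\ref{ex:any}, the
condition $g\ge f$ alone is not enough.

\section{Numerical Examples}
\label{sec:examples}

All three examples can be checked by hand. With the unit vectors $e_i\in\R^3$,
they share the data
\[
x_0=0,\quad u_0=1,\quad h=e_1,\quad \Delta t=2,\quad k=1,\quad l=0,\quad
\epsilon=1.
\]
In each of them $\|A\|_\infty=1$ and $f^\ast=0$. Thus~\eqref{eq:kl} holds, and on
$[t]=[a,b]$ we have $[D]=I+A\,[t]+\rho(b)\,[-E,E]$ with $\rho(b)=3b^2/(6-2b)$.

\begin{exmp}[Ties]
\label{ex:tie}
Let $A=e_1e_2^T$ and $B=-3e_1+13e_3$, so that $f(t)=-3t$. With $M:=16\rho(b)$, we
find $[f']=[-3-M,-3+M]$ and $[f'']=[-M,M]$. The overestimator of type 2 is
$g(t)=-3t+\frac M2(\min\{t-a,b-t\})^2$. On each interval in Tab.~\ref{tab:run},
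\eqref{eq:undecided} holds and the midpoint maximizes $g$. On $[0,1]$, the
midpoint ties with $0$. If it is chosen, against the rule in step 2(b), then
step~5 deletes $[0,1]$. After bisecting $[1,2]$, the algorithm returns
$-9/4<f^\ast$.
\end{exmp}

\begin{table}[ht]
\centering
\caption{The run in Exmp.~\ref{ex:tie}.}
\label{tab:run}
\begin{tabular}{lccccc}
\toprule
$[t]$ & $[0,2]$ & $[0,1]$ & $[1,2]$ & $[1,3/2]$ & $[3/2,2]$\\
\midrule
$M$ & $96$ & $12$ & $96$ & $36$ & $96$\\
$f(t^\dagger)$ & $-3$ & $-3/2$ & $-9/2$ & $-15/4$ & $-21/4$\\
$g(t^\dagger)$ & $45$ & $0$ & $15/2$ & $-21/8$ & $-9/4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{exmp}[Arbitrary overestimators]
\label{ex:any}
Let $A=e_1e_2^T$ and $B=e_3$. Then $f\equiv0$ and
$[f']=[f'']=[-\rho(b),\rho(b)]$, so~\eqref{eq:undecided} always holds. The
function $g(t)=2+t$ lies above $f$ and is maximized at $b$. If it is used on
every interval, then $\ub f^\ast-\lb f^\ast=4$ in every pass and the algorithm
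never stops.
\end{exmp}

\begin{exmp}[The remainder matrix]
\label{ex:E}
Let $A=e_1e_2^T+e_2e_3^T$ and $B=-e_3$, so that $f(t)=-t^3/6$. With $I$ in place
of $E$ in~\eqref{eq:D}, the $(1,3)$ entry of $[D]$ would be zero, giving
$[f']=[0,0]$. The algorithm in~\cite{SD} would treat $f$ as non-decreasing and
return $f(2)=-4/3<f^\ast$.
\end{exmp}

\section{Conclusion}
\label{sec:conclusion}

The main result of~\cite{SD} follows from the two sides of
inequality~\eqref{eq:gap}. The left side keeps a global maximizer in the list,
and the right side confines all bisections to a finite grid. The linear system
enters the proof of Prop.~\ref{prop:main} only through Lem.~\ref{lem:incl}. That
proof therefore applies to any twice continuously differentiable objective on a
compact interval, given inclusions of uniformly bounded width for its first two
derivatives.

\end{document}
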